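# Rate-Optimal Model-Free Learning in Non-stationary CMDPs without Knowing the Variation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic constrained Markov decision processes (CMDPs) whose rewards, utilities and transitions drift by a total amount $B$ over $K$ episodes. Wei, Ghosh, Shroff, Ying and Zhou (2023) gave model-free algorithms with zero constraint violation for this problem. Their tabular regret is $\tilde O(B^{1/3}K^{4/5})$ when $B$ is known and $\tilde O(B^{1/3}K^{8/9})$ when it is not. We reduce both bounds to $\tilde O(B^{1/3}K^{2/3}+\sqrt K)$ and retain zero violation. The algorithm stores $\tilde O(HSA)$ numbers, does not know the Slater constant, and needs no assumption on local variation. The same rate bounds the regret and the violation when episodes are not allowed to compensate for one another. The results extend to several constraints and to linear CMDPs. For a constant horizon, lower bounds show that the tabular regret and the number of episodes needed for zero violation are optimal up to logarithmic factors.

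## 1 INTRODUCTION

An agent operating under safety requirements must earn reward while keeping certain utilities above prescribed levels. CMDPs (Altman, 1999) are the usual model for this task. When the environment drifts, old observations mislead the agent about both what is profitable and what is safe, and the speed of the drift is rarely known.

Wei et al. (2023) gave the first model-free algorithms for this setting. They restart a primal-dual learner periodically, and use a bandit algorithm to tune the period when the budget is unknown. Their rates are well above the rate $B^{1/3}K^{2/3}$ that is attainable without constraints (Wei and Luo, 2021). This paper closes the gap.

**Table 1.** Bounds for one constraint and $B\ge1$, omitting logarithms and additive $\sqrt K$ terms. Here $\delta$ is the Slater constant and $B_\star$ is the variation of the optimal policies. The entry $0^*$ means zero for large $K$. The first row is model-based and the last three concern linear CMDPs. The factor $1/\delta$ in rows two and three comes from the proofs in that paper.

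| Result | Regret | Violation | Must know |
|---|---|---|---|
| Ding and Lavaei (2023) | $H^{5/2}S^{2/3}A^{1/3}(B+B_\star)^{1/3}K^{2/3}/\delta$ | as regret | $B,B_\star,\delta$ |
| Wei et al., Theorem 1 | $H^4\sqrt{SA}\,B^{1/3}K^{4/5}/\delta$ | $0^*$ | $B$ |
| Wei et al., Theorem 2 | $H^4\sqrt{SA}\,B^{1/3}K^{8/9}/\delta$ | $0^*$ | nothing |
| **Theorem 2 below** | $H^3(SAB)^{1/3}K^{2/3}/\delta$ | $0^*$ | nothing |
| Wei et al., Theorem 3 | $H^{9/4}d^{5/4}B^{1/4}K^{3/4}(1+1/\delta)$ | $0^*$ | $B,\delta$ |
| Wei et al., Theorem 4 | same, with $K^{7/8}$ ($K^{3/4}$ in their appendix) | $0^*$ | $\delta$ |
| **Theorem 3 below** | $H^3d^{7/6}B^{1/3}K^{2/3}/\delta$ | $0^*$ | nothing |

The paper makes three contributions.

- We obtain, to our knowledge for the first time, the optimal dynamic regret for non-stationary CMDPs with an unknown budget. The same algorithm has regret $\tilde O(\sqrt{LK})$ when the environment consists of $L$ stationary pieces.
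- Our bounds hold for the *strong* criteria, which add up only the positive parts of the per-episode losses. They follow from a reduction to unconstrained learners that rarely change policy.
- We determine when zero violation is possible. The threshold is $K\approx SA/\delta^2+SAB/\delta^3$ for a known budget. It becomes $K\approx SA/\delta^2+SAB^2/\delta^4$ for an algorithm that must also be optimal on stationary instances.

We do not claim optimality in $H$, and some earlier rows of Table 1 have a smaller power of $H$. Constants and logarithmic factors are not optimized.

## 2 RELATED WORK

**Non-stationary MDP.** The rate $B^{1/3}K^{2/3}$ is due to Besbes et al. (2014) for bandits and to Mao et al. (2021) for model-free RL with a known budget. Auer et al. (2019) and Chen et al. (2019) removed prior knowledge by re-exploring at random times and scales. Wei and Luo (2021) turned this idea into a black-box reduction. Our probe schedule and our partition into nearly stationary segments are adapted from their work. Their tests concern one cumulative scalar reward, so constraints and strong criteria require different tests.

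**CMDP.** In stationary tabular CMDPs, Triple-Q (Wei et al., 2022) has regret $\tilde O(K^{4/5})$, and Zhou et al. (2023) reach $\tilde O(\sqrt K)$ on well-separated instances. Square-root bounds on the strong criteria are known for model-based methods (Efroni et al., 2020) and for least-squares methods (Peng et al., 2026; Zhou, 2026). These results assume stationarity.

Stradi et al. (2024) allow rewards and constraints to change, and Yu et al. (2026) treat adversarial linear CMDPs with full feedback. Ding and Lavaei (2023) allow drifting transitions, with the guarantee shown in Table 1. For constrained bandits with a single Slater point common to all rounds, Si Salem (2026) obtains violation $\tilde O(\sqrt K)$. The regret there is $\tilde O(B^{1/3}K^{2/3})$ for a known budget and $\tilde O(B^{1/3}K^{7/9})$ otherwise.

Several of our tools have precedents. Miryoosefi et al. (2019) reduce vector-valued targets to scalar RL. Gladin et al. (2023) apply cutting planes to the dual of a CMDP, and Zhou (2026) bisects on a price. Castiglioni et al. (2022) follow a play phase with a recovery phase.

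## 3 PROBLEM FORMULATION

There are $S$ states, $A$ actions, and $K\ge2$ episodes of $H$ steps each. Initial states are drawn from a fixed distribution. Step $h$ of episode $k$ has kernel $\mathbb P_{k,h}$, reward $r_{k,h}$, and utilities $g^1_{k,h},\dots,g^m_{k,h}$. Rewards and utilities take values in $[0,1]$. The whole sequence is fixed in advance and unknown, and the agent observes only its own trajectories. The setting of Wei et al. (2023) is $m=1$.

A policy is a Markov policy or a finite mixture of them, with the component drawn at the start of the episode. Let $V_k(\pi)$ and $W^i_k(\pi)$ be its expected total reward and utilities in episode $k$. Given thresholds $\rho_i\in[0,H]$, let $\pi_k^*$ maximize $V_k$ subject to $W_k^i\ge\rho_i$ for all $i$.

Let $\pi_k$ be the mixture selected for episode $k$, given everything that has happened before. Define
$$\mathcal R(K)=\mathbb E\sum_k\big(V_k(\pi_k^*)-V_k(\pi_k)\big),\qquad \mathcal V(K)=\max_i\mathbb E\sum_k\big(\rho_i-W_k^i(\pi_k)\big).$$
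Zero violation means $\mathcal V(K)\le0$. The strong criteria are
$$\mathcal R_+=\sum_k\big[V_k(\pi_k^*)-V_k(\pi_k)\big]_+,\qquad \mathcal V_+=\sum_k\max_i\big[\rho_i-W_k^i(\pi_k)\big]_+ .$$

**Assumption 1 (Slater's condition).** There is an unknown $\delta>0$ such that, for every $k$, some policy satisfies $W_k^i\ge\rho_i+\delta$ for all $i$. We write $\gamma=\delta/H\le1$.

**Variation.** Put
$$\nu_k=\sum_h\Big(\|r_{k,h}-r_{k+1,h}\|_\infty+\max_i\|g^i_{k,h}-g^i_{k+1,h}\|_\infty+\sup_{x,a}\|(\mathbb P_{k,h}-\mathbb P_{k+1,h})(\cdot|x,a)\|_1\Big).$$
For an interval $I=[k,k']$, let $B(I)=B[k,k']=\sum_{k\le l<k'}\nu_l$. Set $B=B[1,K]$ and $L=1+|\{k<K:\nu_k>0\}|$.

Fix a failure probability $p\le1/(2K)$ and put $\iota=8\ln(8mHSAK/p)$. The notation $\tilde O$ hides factors polynomial in $m$ and $\iota$. We write $a\gtrsim b$ if $a$ exceeds $b$ by a sufficiently large factor of this kind.

## 4 ALGORITHM FOR TABULAR CMDPs

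We work with the normalized value vector
$$u_k(\pi)=\tfrac1H\big(V_k(\pi),\,W^1_k(\pi)-\rho_1,\dots,W^m_k(\pi)-\rho_m\big),$$
whose coordinates are numbered $0,\dots,m$. Let $X_k$ be the same vector formed from the totals observed in episode $k$. Each of its coordinates ranges over a subinterval of $[-1,1]$ of length one. The simulation lemma gives $\|u_k(\pi)-u_{k'}(\pi)\|_\infty\le B[k,k']$.

A *price* is a point $z$ of the probability simplex $\Sigma\subset\mathbb R^{m+1}$. Put $D_k(z)=\sup_\pi\langle z,u_k(\pi)\rangle$, which is nonnegative by feasibility. For a *target* $y\in\mathbb R^{m+1}$, define the *shortfall* and the *slack*
$$\mathrm{sh}(u,y)=\max_i[y_i-u_i]_+,\qquad \sigma_k(y)=\sup_\pi\min_i\big(u_k(\pi)-y\big)_i .$$
The slack is nonincreasing in $y$. For all $\pi$, $z$ and $s$,
$$\begin{gathered}\sigma_k(y+s\mathbf 1)=\sigma_k(y)-s,\qquad |\sigma_k(y)-\sigma_{k'}(y)|\le B[k,k'],\\ -\mathrm{sh}(u_k(\pi),y)\le\sigma_k(y)\le D_k(z)-\langle z,y\rangle.\end{gathered}\tag{1}$$

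The algorithm has three layers built on an unconstrained learner. The first pursues a target, the second detects drift, and the third removes the cumulative violation.

### 4.1 Base Learner

A learner at price $z$ plays deterministic Markov policies for the scalar reward $z_0r+\sum_iz_ig^i$. It receives episodes $k_1<k_2<\cdots$, each assigned adaptively before it is played. Let $\pi^l$ be its $l$-th policy. A *run* is a maximal stretch of its episodes with the same policy.

**Definition 1.** Let $1\le\kappa\le c$ and $\iota\le c$. A *$(c,\kappa)$-learner* has at most $c/\iota$ runs and satisfies the following with probability at least $1-p/(2K)$, conditionally on the history at its start. For every $n$ with $B[k_1,k_n]\le\sqrt{\kappa/n}$,
$$\sum_{l\le n}\big(D_{k_l}(z)-\langle z,u_{k_l}(\pi^l)\rangle\big)\le\sqrt{cn}.$$
We write $\bar c=c^{3/2}\kappa^{-1/2}$.

For tabular problems we use stage-based Q-learning (Zhang et al., 2020; Mao et al., 2021). It starts from $Q_h\equiv H$ and acts greedily, with $V_h(x)=\max_aQ_h(x,a)$ and $V_{H+1}=0$. The visits to each triple $(h,x,a)$ are grouped into stages. The first stage has length $H$, and a stage of length $n$ is followed by one of length $\lfloor(1+1/H)n\rfloor$. When a stage $G$ is completed, the learner sets
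$$Q_h(x,a)\leftarrow\min\Big\{Q_h(x,a),\ \frac1{|G|}\sum_{l\in G}\big(r_h^l(x,a)+V^l_{h+1}(x^l_{h+1})\big)+H\sqrt{\iota/|G|}\Big\}.$$
Here $r^l$ is the scalar reward in the learner's $l$-th episode, and $V^l$ is its estimate at the start of that episode.

**Lemma 1.** This is a $(c,\kappa)$-learner with $\kappa=H^3SA\iota^2$ and $c=23^2\kappa$.

### 4.2 Price Search

A search keeps a convex set $\Theta$ of prices and a short list of frozen policies, called *anchors*. At every price outside $\Theta$, some anchor is already as valuable as the target. A learner runs at the centroid of $\Theta$, and its current policy is called the *candidate*.

> **Algorithm 1: Search$(y,w)$**, with initial target $y$ and direction $w$.
>
> Start with $\Theta=\Sigma$ and no anchors. Open a phase and refresh.
>
> **Opening a phase.** Let $z$ be the centroid of $\Theta$, and start a new learner at price $z$. Below, $N$ counts this learner's episodes and $q$ counts those in its current run.
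>
> **Refresh.**
> 1. If $N\ge1$, let $U$ be the mean of $\langle z,X_k\rangle$ over the learner's episodes, plus $2\sqrt{c/N}$. Replace $y$ by $y-sw$, for the least $s\ge0$ with $\langle z,y-sw\rangle\le[U]_+$.
> 2. Let $\bar X$ be the mean of $X_k$ over the current run. Set $\underline u=\max\{-\mathbf 1,\bar X-\sqrt{\iota/q}\,\mathbf 1\}$ coordinatewise, or $\underline u=-\mathbf 1$ if $q=0$. Put $\lambda(\theta)=\langle\theta,\underline u-y\rangle$ and $\beta=-\inf_\Theta\lambda$.
> 3. If $\lambda(z)\ge-\beta/(8m)$, make a *cut*: store the candidate as an anchor with vector $\underline u$, discard the learner, and replace $\Theta$ by $\Theta\cap\{\lambda<0\}$. After a cut, if $\mathrm{vol}\,\Theta\ge K^{-m}\mathrm{vol}\,\Sigma$, open a phase and return to step 1. If the volume is smaller, continue permanently without a candidate.
> 4. Let $v_1,v_2,\dots$ be the anchors' vectors. If there is a candidate, let $v_0=\underline u+\beta\mathbf 1$. Choose a probability vector $\alpha$ maximizing $\min_i(\sum_j\alpha_jv_j-y)_i$.
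>
> **Playing an episode.** Play the mixture $\alpha$. If the candidate is drawn, give the episode to the learner, and then refresh if its run has ended (so that $q=0$) or if $q$ is a power of two.

The mixture and the target are constant between refreshes. We call such a stretch of a search's episodes a *batch*. For $m=1$, the set $\Theta$ is an interval and $z$ is its midpoint.

### 4.3 Tracking the Environment

Drift can make the target too ambitious or too modest. An audit detects the first failure, and short searches called *probes* detect the second.

Number the episodes of a search on its own clock. A *window* is a set of its episodes numbered $a2^j+1,\dots,(a+1)2^j$, for integers $a,j\ge0$. Let $\hat y_k$ be the search's target in episode $k$. A completed window $G$ has score
$$a_G=\Big[\max_i\sum_{k\in G}(\hat y_k-X_k)_i-\sqrt{\iota|G|}\Big]_+ .$$
Let $J=\lfloor\log_2K\rfloor+2$.

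> **Algorithm 2: Track$(w)$.**
>
> Begin an *epoch* by creating the main search, Search$(w,w)$. For rounds $t=1,2,\dots$:
> 1. Let $y^t$ be the main search's current target. For each $j\ge0$ such that $2^j$ divides $t$, independently with probability $\sqrt{2^j/t}$, launch a *level-$j$ probe* Search$(y^t+\mathbf 1,\mathbf 1)$. It lives during rounds $t,\dots,t+2^j-1$.
> 2. The main search plays one episode. Then each live probe plays one episode.
>
> After the $n$-th episode of any search, discard all searches and begin a new epoch if either test fires.
> - **Test 1.** The scores of this search's completed windows sum to more than $J\sqrt{Cn}$, where $C=152^2m^3\iota c$.
> - **Test 2.** This search is a probe launched in round $t_0$, its target in that episode was $y^{t_0}+s\mathbf 1$, and $|s|>4\sqrt{C/n}$.

At most $J$ searches are alive at a time. A centroid has positive coordinates, and a lowered target satisfies $\langle z,y\rangle=[U]_+\ge0$. Hence main targets have the form $\tau w$ with $\tau\in[0,1]$, and probe offsets $s$ lie in $[-1,1]$. In particular, all targets lie in $[-1,2]^{m+1}$.

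### 4.4 Keeping a Reserve

For $i\ge1$, let $Z_k^i=\sum_{l\le k}(X_l)_i$ be the observed surplus on constraint $i$.

> **Algorithm 3**, with reserve $M\ge\sqrt{cK}$. Start in repair mode, and create a new tracker at every change of mode.
> - **Repair mode.** Replace coordinate $0$ of $u_k$ and $X_k$ by a copy of coordinate $1$, so that learners use $g^1$ in place of $r$. Run Track$(\mathbf 1)$ until $\min_iZ_k^i\ge2M$, then change mode.
> - **Reward mode.** Run Track$((1,0,\dots,0))$ until $\min_iZ_k^i<M$, then change mode.

Each search stores one Q-table with its counters, at most $m\iota$ deterministic anchors, and $O(mJ)$ running sums. The total memory is therefore $\tilde O(HSA)$. Exact centroids are inexpensive for fixed $m$. We make no claim about running time when $m$ is large.

## 5 RESULTS OF TABULAR CMDPs

Write
$$\Phi_B=H^2(SAB)^{1/3}K^{2/3}+\sqrt{H^5SAK}.$$

**Theorem 1.** Run Algorithm 3 with the learner of Lemma 1 and $M=\sqrt{cK}+(\bar cB)^{1/3}K^{2/3}$. With probability at least $1-p$,
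$$\mathcal R_+=\tilde O(H\Phi_B/\delta),\qquad \mathcal V_+=\tilde O(\Phi_B).$$
The first bound also holds for $\mathcal R(K)$. Moreover, $\mathcal V(K)\le0$ whenever $K\gtrsim H^5SA/\delta^2+H^6SAB/\delta^3$.

We analyze an arbitrary $(c,\kappa)$-learner and an arbitrary $M\ge\sqrt{cK}$, so that the argument also gives Theorems 2 and 3. We work on a *good event* of probability at least $1-p$, defined in Appendix A. Lemmas 1–4 are proved in Appendix B.

**Lemma 2.** Suppose that the first $n$ episodes $k_1<\dots<k_n$ of a search satisfy $\Delta:=B[k_1,k_n]\le\sqrt{\kappa/n}$. Then:

(a) $\sigma_k(\hat y_{k_n})\le\Delta$ for every $k\in[k_1,k_n]$;

(b) $\sum_{l\le n}\mathrm{sh}(u_{k_l}(\pi_{k_l}),\hat y_{k_l})\le\sqrt{Cn}$.

Call an interval $I$ *calm* if $B(I)\le\sqrt{\kappa/|I|}$. Subintervals of a calm interval are calm. Partition $[K]$ from left to right into calm intervals of maximal length, called *segments*. This partition is deterministic. Let $\ell(\mathcal T)$ be the number of segments that meet an interval $\mathcal T$.

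**Lemma 3.** $\ell(\mathcal T)\le\min\{L,\ 2+(2B^2|\mathcal T|/\kappa)^{1/3}\}$.

For an episode $k$ in round $t$, define the *tracking error*
$$\eta_k=\mathrm{sh}(u_k(\pi_k),y^t)+[\sigma_k(y^t)]_+ .$$

**Lemma 4.** If $\mathcal T$ is an initial part of the episodes of one tracker, then $\sum_{k\in\mathcal T}\eta_k=\tilde O\big(\sqrt{c\,\ell(\mathcal T)|\mathcal T|}\big)$.

### 5.1 Dynamic Regret

We first convert tracking errors into losses. In reward mode the main target is $y=(\tau,0,\dots,0)$. Put $v=V_k(\pi_k^*)/H$. If $v>\tau$, mix $\pi_k^*$ with a Slater policy, giving the latter weight $a=(v-\tau)/2$. Coordinate $0$ of this mixture is at least $v-a=\tau+a$, and its other coordinates are at least $a\gamma$. Thus $\sigma_k(y)\ge\gamma(v-\tau)/2$. It follows that
$$v-u_k(\pi_k)_0\le2\eta_k/\gamma,\qquad u_k(\pi_k)_i\ge-\eta_k\quad(i\ge1).\tag{2}$$
In repair mode the target is $\tau\mathbf 1$, and $\sigma_k(\tau\mathbf 1)\ge\gamma-\tau$. Hence
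$$u_k(\pi_k)_i\ge\gamma-\eta_k\quad(i\ge1).\tag{3}$$

A *period* is a maximal stretch of episodes in one mode. By Lemma 4, there is a deterministic $\Gamma=\tilde O(c)$ such that every initial part $\mathcal T$ of a period satisfies
$$\sum_{k\in\mathcal T}\eta_k+\sqrt{\iota|\mathcal T|}\le F(\mathcal T):=\sqrt{\Gamma\,\ell(\mathcal T)|\mathcal T|}.$$
By (2), (3) and the concentration bound (E1) of Appendix A, the change of each $Z^i$ over $\mathcal T$ is at least
$$-F(\mathcal T)\ \text{ in reward mode},\qquad \gamma|\mathcal T|-F(\mathcal T)\ \text{ in repair mode}.\tag{4}$$

Let $P$ be the number of periods, let $F$ be the sum of $F(\mathcal T)$ over them, and let $\ell=\ell([K])$. A completed reward period lowers some $Z^i$ by more than $M$. There are at least $(P-2)/2$ such periods, so $P\le2+2F/M$. By Cauchy–Schwarz,
$$F^2\le\Gamma K(\ell+P)\le3\Gamma K\ell+2\Gamma KF/M .$$
Therefore $F\le\sqrt{3\Gamma K\ell}+2\Gamma K/M$. Lemma 3 and $M\ge\sqrt{cK}$ now give $F=\tilde O(\Psi)$, where
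$$\Psi=\min\big\{\sqrt{cLK},\ \sqrt{cK}+(\bar cB)^{1/3}K^{2/3}\big\}.$$

A repair period starts with all surpluses nonnegative and ends with some surplus at most $2M+1$. By (4), its length is at most $(3M+F(\mathcal T))/\gamma$. So there are at most $(6M+7F)/\gamma$ repair episodes, each with regret at most $H$. By (2), the reward episodes contribute at most $2HF/\gamma$. Consequently,
$$\mathcal R_+\le H(6M+9F)/\gamma=\tilde O\big(H^2(\Psi+M)/\delta\big).\tag{5}$$
The complement of the good event adds at most $pHK\le H$ to $\mathcal R(K)$.

### 5.2 Constraint Violation

Inequalities (2) and (3) give
$$\mathcal V_+\le HF=\tilde O(H\Psi).\tag{6}$$

For the cumulative violation, use $a\sqrt n-\gamma n/4\le a^2/\gamma$ and $an^{2/3}-\gamma n/4\le3a^3/\gamma^2$. Together with Lemma 3, these show that every interval satisfies $F(\mathcal T)-\gamma|\mathcal T|/2\le\tilde O(\Xi)$, where
$$\Xi=\min\{cL/\gamma,\ c/\gamma+\bar cB/\gamma^2\}.$$
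All surpluses are at least $M-1$ throughout a reward period. The same is therefore true at the start of every repair period except the first. By (4), for all $k$ and $i$,
$$Z_k^i\ge\min\{\gamma k/2,\ M-1\}-\tilde O(\Xi).\tag{7}$$

If $\min\{\gamma K,M\}\gtrsim\Xi$, then $Z_K^i\ge1$ on the good event. Off that event, $Z_K^i\ge-K$. Since $\mathcal V(K)=-H\min_i\mathbb EZ_K^i$, we conclude that
$$\min\{\gamma K,M\}\gtrsim\Xi\quad\Longrightarrow\quad\mathcal V(K)\le-H(1-p-pK)\le0.\tag{8}$$

*Proof of Theorem 1.* For the stated $M$, the condition in (8) holds when $K\gtrsim c/\gamma^2+\bar cB/\gamma^3$. By Lemma 1, both $c$ and $\bar c$ are constant multiples of $H^3SA\iota^2$. Substitute these values in (5), (6) and (8). ∎

## 6 UNKNOWN VARIATION BUDGETS

The budget enters Algorithm 3 only through the reserve. Choosing the smallest permitted reserve gives our main result.

**Theorem 2.** Run Algorithm 3 with the learner of Lemma 1 and $M=\sqrt{cK}$. This uses no knowledge of $B$, $L$ or $\delta$. Let $\Phi=\min\{\Phi_B,\sqrt{H^5SALK}\}$. For every $K$, with probability at least $1-p$,
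$$\mathcal R_+=\tilde O(H\Phi/\delta),\qquad\mathcal V_+=\tilde O(\Phi).$$
The first bound also holds for $\mathcal R(K)$. Moreover, $\mathcal V(K)\le0$ whenever
$$K\gtrsim\frac{H^5SA}{\delta^2}\min\Big\{L^2,\ 1+\frac{H^2B^2}{\delta^2}\Big\}.$$

*Proof.* Since $M\le\Psi$, the first claims follow from (5) and (6). The condition on $K$ says that $K\gtrsim\Xi^2/c$. This gives $M\gtrsim\Xi$. It also gives $K\ge c/\gamma^2$, and hence $\gamma K\ge M$. Now apply (8). ∎

For comparison, Theorem 2 of Wei et al. (2023) requires $K$ to be of order $H^{27}(SA)^{9/2}B^3/\delta^9$. Their tabular results also assume that the variation is spread evenly over the restart frames.

## 7 LINEAR CMDPs

We now allow an infinite state space and replace $SA$ by $d$ in the definition of $\iota$.

**Definition 2.** A CMDP is *linear* if there is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that:

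- every reward and utility function has the form $\langle\phi,\vartheta\rangle$ with $\|\vartheta\|_2\le\sqrt d$;
- every kernel has the form $\langle\phi(x,a),\mu(\cdot)\rangle$ with $\|\mu\|:=\sup_{|f|\le1}\|\int f\,d\mu\|_2\le\sqrt d$.

The budget $B$ keeps its meaning. It is at most the total variation of the parameters in these norms.

### 7.1 Main Results

Appendix C shows that LSVI-UCB with rare updates is a $(c,\kappa)$-learner with $\kappa=d^2$ and $c=O(d^3H^2\iota^2)$. Thus $\bar c=\tilde O(d^{7/2}H^3)$.

**Theorem 3.** Run Algorithm 3 with this learner and $M=\sqrt{cK}$. The bounds on $\mathcal R_+$, $\mathcal R(K)$ and $\mathcal V_+$ in Theorem 2 hold with
$$\Phi=H^2\min\big\{\sqrt{d^3LK},\ d^{7/6}B^{1/3}K^{2/3}+\sqrt{d^3K}\big\}.$$
Moreover, $\mathcal V(K)\le0$ whenever $K\gtrsim d^3H^4/\delta^2+d^4H^8B^2/\delta^4$.

## 8 LOWER BOUNDS

Let $m=1$, $H=2$, $S\ge2$ and $\delta\le1/128$, and let $A\ge4$ be even. Write $\mathcal C(B,L)$ for the tabular instances satisfying Assumption 1 with variation at most $B$ and at most $L$ pieces.

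**Theorem 4.** The following statements hold for every algorithm, even one that knows $B$, $L$ and $\delta$.

(a) Let $\ell=\min\{L,1+\lfloor(B^2K/(SA))^{1/3}\rfloor\}$, and suppose that $K\ge SA\ell$. Some instance in $\mathcal C(B,L)$ has
$$\mathcal V(K)+2\delta\,\mathcal R(K)\ge\sqrt{SA\ell K}/64 .$$

(b) Suppose that $B\ge32\delta$ and that $\mathcal V(K)\le0$ on all of $\mathcal C(B,K)$. Then some *stationary* instance has $\mathcal R(K)\ge\min\{K,\ 2^{-22}SAB/\delta^3\}$.

The proof is in Appendix D. By (a), among algorithms with zero violation, our tabular regret is optimal in $S,A,B,L,K$ and $\delta$ up to logarithms. Since $\mathcal R(K)\le2K$, part (a) with $L=K$ also shows that zero violation requires $K=\Omega(SA/\delta^2+SAB/\delta^3)$. This is the threshold in Theorem 1.

Now consider an algorithm whose stationary regret is $\tilde O(\sqrt{SAK}/\delta)$ and less than $K$. By (b), it can guarantee zero violation only if $K$ is at least $SAB^2/\delta^4$, up to logarithms. This is the threshold in Theorem 2.

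## 9 CONCLUSION

Model-free algorithms can attain the optimal dynamic regret in non-stationary CMDPs without knowing the variation budget. Knowing the budget only widens the range in which zero violation is possible. The optimal dependence on $H$, $d$ and $m$ remains open.

## A AUXILIARY LEMMAS

Consider round $t$ of an epoch. Let $k(t)$ be its first episode, and let $I$ be the segment containing $k(t)$. Put
$$x_t=\sigma_{\min I}(y^t),\qquad \epsilon_j=\sqrt{C/2^j}.$$
The round is *$j$-critical* if $2^j$ divides $t$, $x_t>6\epsilon_j$, and $k(t)+J2^j-1\in I$. This property is determined before the launch coins of the round are tossed.

**Lemma 5 (good event).** With probability at least $1-p$, all of the following hold.

- **(E1)** $\|\sum_{k\in G}(X_k-u_k(\pi_k))\|_\infty\le\sqrt{\iota|G|}$ whenever $G$ is an interval of $[K]$ or a set of consecutive episodes of one search.
- **(E2)** The same bound holds with the candidate in place of $\pi_k$, whenever $G$ is an initial part of the episodes of one learner or of one run.
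- **(E3)** Over the first $n$ episodes of any search, $\sum\beta\,(\alpha_0-\mathbb I\{\text{candidate drawn}\})\le3\sqrt{\iota n}$. Episodes without a candidate contribute zero.
- **(E4)** Every learner satisfies the bound in Definition 1.
- **(E5)** The first $T$ rounds of any epoch launch at most $4\sqrt{T/2^j}+\iota$ level-$j$ probes.
- **(E6)** Among those rounds, at most $\iota\sqrt{T/2^j}$ are $j$-critical and launch no level-$j$ probe.

*Proof.* Index each search, learner, run and epoch by the first episode it plays, so that there are at most $K$ of each. Then (E4) fails with probability at most $p/2$.

Episodes are assigned before their outcomes are observed. Each inequality in (E1)–(E3) is therefore an instance of the Azuma–Hoeffding inequality. For (E2) we condition on the draw from the mixture. For (E3) we use $|\beta|\le3$.

The count in (E5) is dominated by a sum of independent Bernoulli variables with total mean $\sum_{a\le T/2^j}a^{-1/2}\le2\sqrt{T/2^j}$. Markov's inequality for its exponential gives failure probability at most $e^{-\iota}$.

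In (E6), each critical round launches with conditional probability at least $\sqrt{2^j/T}$. We show in Appendix B.4, using only (E1)–(E4), that a $j$-critical round which launches is the last $j$-critical round of its epoch. Given (E1)–(E4), a failure of (E6) therefore requires the first $\lfloor\iota\sqrt{T/2^j}\rfloor+1$ critical rounds to occur by round $T$ and all to fail to launch. This has probability at most $e^{-\iota}$.

Apart from (E4), we have used at most $11mK^3$ events, each of probability at most $2e^{-\iota}$. Their total probability is at most $p/2$. ∎

**Lemma 6.** A cut leaves at most $3/4$ of the volume of $\Theta$. A search has at most $m\iota$ phases and at most $C$ batches.

*Proof.* If $\beta\le0$, the new set is empty. Otherwise, let $\theta_0$ minimize $\lambda$ on the closure of $\Theta$, and put $a=1-1/(8m)$. For $\theta\in\Theta$ with $\lambda(\theta)<0$,
$$\lambda\big(a\theta+(1-a)\theta_0\big)<-\beta/(8m)\le\lambda(z).$$
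So a copy of the new set, scaled by $a$, lies in $\overline\Theta\cap\{\lambda<\lambda(z)\}$.

Grünbaum (1960) proved that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $a^m\ge7/8$, the fraction that remains after the cut is at most $\frac87(1-1/e)<\frac34$.

There are therefore at most $1+4m\ln K\le m\iota$ phases. Each has at most $c/\iota$ runs, and each run causes at most $\iota$ refreshes. This gives at most $1+m\iota c\le C$ batches. ∎

## B PROOFS OF THE TECHNICAL LEMMAS

### B.1 Proof of Lemma 1

Stage lengths grow by a factor of at least $1+1/(2H)$. Each triple therefore completes at most $1+3H\ln K\le H\iota$ stages, and there are at most $1+H^2SA\iota\le c/\iota$ runs.

Fix $n$. Let $(r^l,\mathbb P^l)$ be the scalar MDP of the learner's $l$-th episode, and let $Q^*,V^*$ be optimal for $(r^1,\mathbb P^1)$. Define
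$$\xi_h=\max_{l\le n}\Big(\|r_h^l-r_h^1\|_\infty+H\sup_{x,a}\|(\mathbb P_h^l-\mathbb P_h^1)(\cdot|x,a)\|_1\Big),\qquad\xi=\sum_h\xi_h\le HB[k_1,k_n].$$
The optimal value of each of these MDPs is within $\xi$ of that of the first.

We show that the sum in Definition 1 is at most $15\sqrt{\kappa n}+8n\xi/H$. This is at most $23\sqrt{\kappa n}$ when $B[k_1,k_n]\le\sqrt{\kappa/n}$. The claim is trivial if $\xi>H$, so assume $\xi\le H$.

By Azuma–Hoeffding, every stage $G$ of a triple $(h,x,a)$ completed within these episodes satisfies
$$\Big|\frac1{|G|}\sum_{l\in G}\big(r_h^l(x,a)+V^*_{h+1}(x^l_{h+1})\big)-Q_h^*(x,a)\Big|\le H\sqrt{\iota/|G|}+\xi_h.\tag{9}$$
Induction over the updates gives $Q_h^l\ge Q_h^*-\sum_{h'\ge h}\xi_{h'}$. Hence both of the following are nonnegative:
$$\zeta_h^l=(V_h^l-V_h^*)(x_h^l)+\xi,\qquad\mathrm{gap}_h^l=V_h^*(x_h^l)-Q_h^*(x_h^l,a_h^l).$$

Their sum equals $(Q_h^l-Q_h^*)(x_h^l,a_h^l)+\xi$. It is at most $2H$ during the first stage of the triple. Otherwise, let $G$ be the preceding stage. The update rule and (9) give
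$$\zeta_h^l+\mathrm{gap}_h^l\le\frac1{|G|}\sum_{l'\in G}\zeta_{h+1}^{l'}+2H\sqrt{\iota/|G|}+\xi_h .$$

We sum over $l\le n$, using three facts. Each $\zeta_{h+1}^{l'}$ receives total weight at most $1+1/H$. First stages contain at most $\min\{n,HSA\}\le\sqrt{HSAn}$ visits. A later stage with $v\le2|G|$ visits contributes at most $2H\sqrt{2\iota v}$ in square-root terms, and there are at most $SAH\iota$ such stages. By Cauchy–Schwarz,
$$\sum_l(\zeta_h^l+\mathrm{gap}_h^l)\le(1+1/H)\sum_l\zeta_{h+1}^l+n\xi_h+5H\iota\sqrt{HSAn}.$$
Multiply by $(1+1/H)^{h-1}$, sum over $h$, and use $\zeta_{H+1}^l=\xi$. This yields
$$\sum_{l,h}\mathrm{gap}_h^l\le e\big(2n\xi+5H\sqrt{\kappa n}\big).$$

By telescoping, the unnormalized regret in episode $l$ is at most $2\xi$ plus the conditional mean of $\sum_h\mathrm{gap}_h^l$. Replacing these means by their realizations costs at most $H^2\sqrt{\iota n}$, again by Azuma–Hoeffding. Dividing by $H$ proves the claim, since $5e+1\le15$ and $2e+2\le8$. The at most $2HSAK$ concentration events fail with total probability less than $p/(2K)$. ∎

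### B.2 Proof of Lemma 2

Fix $k\in[k_1,k_n]$. Each learner of the search has played $N\le n$ episodes with variation at most $\Delta\le\sqrt{\kappa/N}$. By (E2) and (E4), every $U$ computed so far satisfies
$$D_k(z)-\Delta\le[U]_+\le D_k(z)+\Delta+3\sqrt{c/N}.\tag{10}$$
The upper bound uses $D_k(z)\ge0$. By (E2), the vector $\underline u$ computed for a policy $\pi$ satisfies
$$u_k(\pi)-\big(\Delta+2\sqrt{\iota/q}\big)\mathbf 1\le\underline u\le u_k(\pi)+\Delta\mathbf 1.\tag{11}$$
The upper bound also holds when $q=0$.

(a) An initial target has a coordinate that is at least $1$, so its slack is at most $0$. Any other target satisfies $\langle z,y\rangle=[U]_+$ for the pair $(z,U)$ that produced it. Apply (1) and (10).

(b) Consider step 4 of a refresh. We claim that
$$\max_j\langle\theta,v_j-y\rangle\ge-4/K\qquad\text{for every }\theta\in\Sigma.$$
There are three cases.

- If $\theta\notin\Theta$, the anchor whose cut removed $\theta$ gives a nonnegative value, because targets only decrease.
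- If $\theta\in\Theta$ and there is a candidate, then $v_0$ gives $\lambda(\theta)+\beta\ge0$.
- If there is no candidate, the set $(1-1/K)\theta+\Sigma/K$ has larger volume than $\Theta$. It therefore contains a point at which some anchor $j$ gives a nonnegative value. Since $v_j-y\le2\cdot\mathbf 1$, we obtain $\langle\theta,v_j-y\rangle\ge-2/(K-1)\ge-4/K$.

By the minimax theorem, $\sum_j\alpha_jv_j\ge y-(4/K)\mathbf 1$. With (11), every episode of the search satisfies
$$\mathrm{sh}(u_k(\pi_k),\hat y_k)\le\alpha_0\beta+\Delta+4/K.\tag{12}$$

By (E3), it remains to sum $\beta$ over the episodes in which the candidate $\pi$ is drawn. The last test in step 3 made no cut, so $\beta<8m\langle z,y-\underline u\rangle$.

Suppose that episode $k$ is the $a$-th of its learner and the $b$-th of its run. If $b\ge2$, the last refresh had $q\ge b/2$ and $N=a-b+q\ge a/2$. Using $\langle z,y\rangle\le[U]_+$, (10) and (11), we obtain
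$$\beta\le8m\Big(D_k(z)-\langle z,u_k(\pi)\rangle+2\Delta+3\sqrt{2c/a}+2\sqrt{2\iota/b}\Big).$$
This also holds for $b=1$, because $\beta\le3$.

Now sum over a phase whose learner played $N$ episodes. The regret terms total at most $\sqrt{cN}$ by (E4). The next two terms total at most $2\sqrt{cN}$ and $6\sqrt{2cN}$. The last totals at most $4\sqrt{2cN}$, because there are at most $c/\iota$ runs. The phase thus contributes at most $144m\sqrt{cN}$.

By Lemma 6 and Cauchy–Schwarz, the sum of (12) is at most
$$144\sqrt{m^3\iota cn}+3\sqrt{\iota n}+\sqrt{cn}+4\le\sqrt{Cn}.\qquad∎$$

### B.3 Proof of Lemma 3

By maximality, every segment $I$ other than the last has $B_I:=\sum_{k\in I}\nu_k>\sqrt{\kappa/(2|I|)}$. In particular $B_I>0$, so there are at most $L$ segments.

The inequality also gives $1<(2B_I^2|I|/\kappa)^{1/3}$. Sum this over the segments meeting $\mathcal T$, leaving out the first and the last of them. Hölder's inequality yields $\ell(\mathcal T)-2\le(2B^2|\mathcal T|/\kappa)^{1/3}$. ∎

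### B.4 Proof of Lemma 4

**Step 1: no test fires in a calm epoch.** Suppose that the episodes of an epoch up to episode $k$ form a calm interval, with variation $\Delta$. Lemma 2 then applies to every search in it.

By (E1), the score $a_G$ is at most the total shortfall in $G$. Each episode lies in at most $J$ completed windows. By Lemma 2(b), Test 1 does not fire.

Let $y$ be the target of some search in its $n$-th episode, and note that $\Delta\le\sqrt{C/n}$. Lemma 2(a) and (1) give $\sigma_k(y)\le2\Delta$. By Lemma 2(b), one of the search's first $n$ episodes has shortfall at most $\sqrt{C/n}$, against a target that is at least $y$. So (1) gives $\sigma_k(y)\ge-\sqrt{C/n}-\Delta$. Hence $|\sigma_k(y)|\le2\sqrt{C/n}$.

A probe launched in round $t_0$ has $n\le t_0$. Applying the last bound to the probe and to the main search,
$$|s|=\big|\sigma_k(y^{t_0})-\sigma_k(y^{t_0}+s\mathbf 1)\big|\le4\sqrt{C/n}.$$
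Thus Test 2 does not fire.

Every epoch ended by a test therefore meets at least two segments. It follows that $\sum_{\mathcal E}\ell(\mathcal E)\le2\ell(\mathcal T)$, where the sum is over the epochs $\mathcal E$ in $\mathcal T$, the last of which may be incomplete. By Cauchy–Schwarz, it suffices to prove the lemma for one epoch.

Remove the last episode of the epoch, which has $\eta_k\le3$. No test fires in what remains. Let the remainder have $n$ episodes and $T\le n$ rounds, and let it meet $\ell$ segments. Let $n_I$ count its episodes in segment $I$, and let $n_a$ count those of search $a$. By calmness and by (E5),
$$\sum_In_IB(I)\le\sqrt{C\ell n},\qquad\sum_a\sqrt{n_a}\le\sqrt T+J(4+\iota)\sqrt T.\tag{13}$$

**Step 2: the shortfall.** A *piece* $Y$ is a nonempty intersection of a batch with a segment $I$. It contains a window $G$ with $|G|\ge|Y|/4$.

Let $s^*$ be the largest shortfall in $Y$, measured against the search's own target. The policy and the target are constant on $Y$. So (E1) gives $|G|(s^*-B(I))\le a_G+2\sqrt{\iota|G|}$, and therefore
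$$|Y|s^*\le4a_G+4\sqrt{\iota|Y|}+|Y|B(I).$$
We sum the three terms over all pieces.

- Test 1 did not fire, so the scores total at most $J\sum_a\sqrt{Cn_a}$.
- Each search has at most $C$ pieces that begin a batch. These contribute at most $\sum_a\sqrt{Cn_a}$ to $\sum\sqrt{|Y|}$. Every other piece continues a batch from an earlier segment. There are at most $J$ such pieces per segment, so they contribute at most $\sqrt{J\ell n}$.
- The last terms total $\sum_In_IB(I)$.

By (13), the shortfall against the searches' own targets is $\tilde O(\sqrt{C\ell n})$.

Finally, consider a probe in its $b$-th episode, played in round $t$. Test 2 did not fire, and main targets decrease. Hence the probe's target is at least $y^t-4\sqrt{C/b}\,\mathbf 1$. Measuring shortfalls against $y^t$ thus adds at most $8\sum_a\sqrt{Cn_a}$.

**Step 3: the slack.** Suppose that a $j$-critical round $t$, with $k(t)\in I$, launches a level-$j$ probe. Unless the epoch stops earlier, the probe plays all of its $2^j$ episodes inside $I$, since each round has at most $J$ episodes.

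Let $y^t+s\mathbf 1$ be the probe's target in its last episode. Lemma 2(a) and (1) give
$$x_t-s\le2B(I)\le2\epsilon_j .$$
Hence $s>4\epsilon_j$, and Test 2 fires before round $t+2^j$. So $t$ is the last $j$-critical round of the epoch. This argument used only (E1)–(E4), as required in Lemma 5.

Let $c_{I,j}$ count the $j$-critical rounds that begin in $I$. By the previous paragraph and (E6),
$$\sum_Ic_{I,j}\le1+\iota\sqrt{T/2^j}.\tag{14}$$

Let $T_I$ count all rounds that begin in $I$. Along these rounds $x_t$ is nondecreasing. Those with $x_t>6\epsilon_j$ therefore form a final stretch, say of length $b_{I,j}$. Every multiple of $2^j$ in this stretch is $j$-critical, except possibly within its last $J2^j$ rounds. Thus
$$b_{I,j}\le2^jc_{I,j}+\min\{T_I,(J+1)2^j\}\le2^jc_{I,j}+\sqrt{(J+1)2^jT_I}.$$
For $2^j\le T$, inequality (14) now gives
$$\epsilon_j\sum_Ib_{I,j}\le(1+\iota)\sqrt{CT}+\sqrt{(J+1)C\ell T}.$$

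Since $x_t\le1\le6\epsilon_0$ and $\epsilon_{j-1}=\sqrt2\,\epsilon_j$, we have
$$[x_t]_+\le9\sqrt{C/T}+9\sum_{j:\,2^j\le T}\epsilon_j\,\mathbb I\{x_t>6\epsilon_j\}.$$
Therefore $\sum_t[x_t]_+=\tilde O(\sqrt{C\ell T})$.

Each round has at most $J$ episodes. If round $t$ lies within a segment $I$, each of them has $\sigma_k(y^t)\le x_t+B(I)$. At most $\ell\le\sqrt{\ell n}$ rounds cross a segment boundary, and the slack of a main target never exceeds $1$. With (13), the positive slacks total $\tilde O(\sqrt{C\ell n})$.

Steps 2 and 3 prove the lemma, because $C=\tilde O(c)$. ∎

## C PROOF OF THEOREM 3

The learner is LSVI-UCB (Jin et al., 2020) with determinant-based updates (Abbasi-Yadkori et al., 2011; Wang et al., 2021). As in Wei and Luo (2021), a small drift is absorbed into the bonus. We reuse the notation of Appendix B.1.

Let $\phi_h^l=\phi(x_h^l,a_h^l)$ and $\Lambda_h^l=I+\sum_{j<l}\phi_h^j(\phi_h^j)^\top$. The learner recomputes its policy at $l=1$, and whenever some $\det\Lambda_h^l$ has more than doubled since the last computation. For $h=H,\dots,1$, it then sets
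$$\hat w_h=(\Lambda_h^l)^{-1}\sum_{j<l}\phi_h^j\big(r_h^j(x_h^j,a_h^j)+V_{h+1}(x_{h+1}^j)\big),\qquad Q_h=\mathrm{clip}_{[0,H]}\big(\langle\phi,\hat w_h\rangle+\beta_0\|\phi\|_{(\Lambda_h^l)^{-1}}\big).$$
Here $V_h=\max_aQ_h$, the policy is greedy, and $\beta_0=c_0dH\sqrt\iota$ for an absolute constant $c_0$. There are at most $1+dH\log_2(1+K)\le dH\iota$ runs.

We use three published facts. None of them requires stationarity.

1. Let $\omega_j$ be $V_{h+1}(x_{h+1}^j)-\mathbb P_h^jV_{h+1}(x_h^j,a_h^j)$. With probability at least $1-p/(4K)$, at every recomputation and every $h$,
$$\Big\|\sum_{j<l}\phi_h^j\omega_j\Big\|_{(\Lambda_h^l)^{-1}}\le c_1dH\sqrt{\iota+\ln(1+c_0)},$$
where $c_1$ is absolute. This is the uniform self-normalized bound of Jin et al. (2020, Lemmas D.4 and D.6), applied with $\|\hat w_h\|_2\le2H\sqrt{dK}$ and covering radius $dH/K$.
2. If $\Lambda\succeq\Lambda'\succ0$ and $\det\Lambda\le2\det\Lambda'$, then $\|\phi\|^2_{\Lambda'^{-1}}\le2\|\phi\|^2_{\Lambda^{-1}}$ (Abbasi-Yadkori et al., 2011, Lemma 12).
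3. $\sum_{l\le n}\|\phi_h^l\|^2_{(\Lambda_h^l)^{-1}}\le2d\ln(1+n)$ (ibid., Lemma 11).

Assume that $B[k_1,k_n]\le d/\sqrt n$, so that $\sqrt n\,\xi\le dH$. Write $r_h^1+\mathbb P_h^1V_{h+1}=\langle\phi,w^\circ\rangle$, where $\|w^\circ\|_2\le2H\sqrt d$. The $j$-th regression response equals $\langle\phi_h^j,w^\circ\rangle+\omega_j+b_j$, with $|b_j|\le\xi_h$.

Every matrix $Y$ satisfies $Y(I+Y^\top Y)^{-1}Y^\top\preceq I$. Hence $\|\sum_j\phi_h^jb_j\|_{(\Lambda_h^l)^{-1}}\le\sqrt n\,\xi_h\le dH$. For a large enough $c_0$, fact 1 gives
$$|\langle\phi,\hat w_h-w^\circ\rangle|\le\Big(2H\sqrt d+c_1dH\sqrt{\iota+\ln(1+c_0)}+dH\Big)\|\phi\|_{(\Lambda_h^l)^{-1}}\le\beta_0\|\phi\|_{(\Lambda_h^l)^{-1}}.$$

Backward induction now gives $V_h\ge V_h^*$. By fact 2, the estimates in force in any episode $l\le n$ also satisfy
$$Q_h\le r_h^l+\mathbb P_h^lV_{h+1}+\xi_h+2\sqrt2\,\beta_0\|\phi\|_{(\Lambda_h^l)^{-1}}.$$

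By telescoping, the regret in episode $l$ is at most $2\xi$ plus the conditional mean of $2\sqrt2\beta_0\sum_h\|\phi_h^l\|_{(\Lambda_h^l)^{-1}}$. Apply Azuma–Hoeffding with total failure probability $p/(4K)$, followed by fact 3 and Cauchy–Schwarz. The total regret is at most $2n\xi+O(\beta_0H\sqrt{d\iota n})$.

Dividing by $H$ verifies Definition 1 with $\kappa=d^2$ and $c=O(d^3H^2\iota^2)$. The theorem follows from (5), (6) and (8), exactly as in the proof of Theorem 2. ∎

## D PROOF OF THEOREM 4

**The instances.** Let $N=A/2$ and $\epsilon\le1/8$. The initial state is uniform. Each state $x$ has a hidden label $a_k^*(x)\in[N]$, and an action is a pair $(a,\omega)\in[N]\times\{0,1\}$.

At step 1, the reward is $\omega$ and the utility is $0$. The next state is $1$ with probability
$$\tfrac12+\delta(1-2\omega)+\epsilon\,\mathbb I\{a=a_k^*(x)\},$$
and is $2$ otherwise. At step 2, the reward is $0$ and the utility is $\mathbb I\{x=1\}$. Set $\rho=\frac12+\epsilon$.

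Let $\mathrm{err}_k(\pi)$ be the probability that $\pi$ chooses a wrong label. Direct calculation gives
$$\big(\rho-W_k(\pi)\big)+2\delta\big(\tfrac12-V_k(\pi)\big)=\epsilon\,\mathrm{err}_k(\pi).\tag{15}$$
Hence the optimal value is $1/2$, and Assumption 1 holds. A change of labels costs at most $2\epsilon$ in variation.

**One block.** As in Besbes et al. (2014), we redraw the labels independently and uniformly at the start of each block of episodes. Suppose that a block has at most $n$ episodes, where $64\epsilon^2n\le SN$. We claim that $\mathbb E\,\mathrm{err}_k(\pi_k)\ge1/4$ throughout the block.

Fix a state $x$, the history before the block, and the other labels. Let $P_a$ be the law of the block when $x$ has label $a$. Let $P_0$ be its law when the $\epsilon$ term is removed at $x$. Let $T_a$ count the episodes in which label $a$ is chosen at $x$.

All transition probabilities involved lie in $[1/4,3/4]$. So $\mathrm{KL}(P_0\|P_a)\le\frac{16}3\epsilon^2\,\mathbb E_0T_a$, while $\sum_a\mathbb E_0T_a\le n/S$. By the inequalities of Pinsker and Jensen, $\pi_k$ chooses the correct label at $x$ with average probability at most
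$$\frac1N+\sqrt{\frac{8\epsilon^2n}{3SN}}\le\frac12+\frac1{\sqrt{24}}<\frac34 .$$
This proves the claim.

**Part (a).** Use blocks of length $n=\lceil K/\ell\rceil$, and put $\epsilon=\frac18\sqrt{SN/n}$. There are at most $\ell\le L$ blocks.

Let $b=(B^2K/(SA))^{1/3}$. If $\ell\ge2$, then $\ell-1\le b$ and $\ell\le2b$. The variation is therefore at most $2\epsilon(\ell-1)\le B/4$. By (15) and the claim, the average of $\mathcal V(K)+2\delta\mathcal R(K)$ over the labels is at least $\epsilon K/4\ge\sqrt{SA\ell K}/64$.

**Part (b).** Put
$$\epsilon=16\delta,\qquad n=\lfloor SN/(64\epsilon^2)\rfloor,\qquad q=\lfloor B/(2\epsilon)\rfloor,\qquad K'=\min\{K,qn\}.$$
Keep the labels fixed for the first $K-K'$ episodes. Then use at most $q$ random blocks of length at most $n$. Every resulting instance lies in $\mathcal C(B,K)$.

By (15), each of the last $K'$ episodes has average violation at least $\epsilon/4-\delta=3\delta$. Since $\mathcal V(K)\le0$, the first $K-K'$ episodes have expected violation at most $-3\delta K'$. By (15) again, their expected regret is at least $3K'/2$.

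These episodes have the same law in the instance whose labels never change. In that instance, each remaining episode has regret at least $-1/2$. Its total regret is therefore at least $K'$. Finally,
$$qn\ge\frac{B}{4\epsilon}\cdot\frac{SN}{128\epsilon^2}=2^{-22}\frac{SAB}{\delta^3}.\qquad∎$$
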